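# The Cost of Testing Closeness of Influence for All Pairs of Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closeness-of-influence test of Mehrabi and Rossi (2023) compares two features by swapping them and evaluating a black box. Running it on all pairs of $d$ features at effect size $\varepsilon$ takes order $d^2/\varepsilon^2$ evaluations. We determine how far this can be reduced. For continuous features and a noise-free response, the optimal cost is $\Theta(d^2+\varepsilon^{-1}\log d)$. The term $d^2$ remains necessary with unlimited labeled data and a perfect score. For noisy binary labels, the optimal cost of a per-pair guarantee is $\Theta(d^2/\varepsilon^2)$, so sharing evaluations saves at most a constant factor. The quadratic lower bounds rest on an extremal theorem: any $m$ permutations have only $O(m)$ distinct transpositions among their quotients. We also find the exact order of the saving from tied feature values, which is a factor of $d$ for datamodels.

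## 1. Introduction

Two features have *symmetric influence* if exchanging their values leaves the conditional law of the response unchanged. Mehrabi and Rossi (2023) measure the failure of this property by

$$\Delta_{ij}=\mathbb E\,d_{\mathsf{TV}}\big(p_{Y|X}(\cdot\mid X),\,p_{Y|X}(\cdot\mid X^{ij})\big),$$

where $X^{ij}$ is $X$ with coordinates $i$ and $j$ exchanged. They test a given pair by evaluating a score on original and swapped inputs.

Their rejection threshold has order $n^{-1/2}$, so detecting $\Delta_{ij}=\varepsilon$ takes order $\varepsilon^{-2}$ evaluations for each pair. They close by asking for a method designed for many pairs. This leads to the following question.

> (\*) *How much of the work of testing one pair of features can be shared among all $\binom d2$ pairs?*

We answer it up to constant factors, for procedures that choose their inputs adaptively.

| Features | Response | Guarantee | Optimal number of evaluations |
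|---|---|---|---|
| continuous | noise-free | all pairs jointly | $\Theta(d^2+\varepsilon^{-1}\log d)$ |
| continuous | noisy, binary | each pair | $\Theta(d^2/\varepsilon^2)$ |
| each value repeated $r$ times | noise-free | each pair, fixed $\varepsilon$ | $\Theta(d^2/r)$ |

### 1.1 Motivation Behind Question (\*)

An evaluation may require running a large model, retraining a network or performing an experiment. Moreover, quadratically many hypotheses need not require quadratically many evaluations. Any two of the $d$ standard basis vectors differ by a swap, so these $d$ inputs compare every pair of features.

One might hope for a similar design with continuous features, since $m$ inputs form $\binom m2$ couples. We show that no such design exists.

### 1.2 Related Work

The closest algorithmic work is by Blais, Weinstein and Yoshida (2015), who test whether a Boolean function is symmetric in all but $k$ variables. We use their device of randomly permuting a set of variables. Their problem has binary inputs and asks for a single decision.

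Our extremal problem asks for a small basis of a prescribed subset of a group, in the tradition of Erdős and Newman (1977) and Alon, Bukh and Sudakov (2009). A whole finite group has a basis whose size is of square-root order (Kozma and Lev, 1992). For the set of transpositions, we show that the trivial basis is optimal up to a constant.

Isoperimetric inequalities for the transposition graph (Ellis, Filmus and Friedgut, 2017; Filmus et al., 2020) bound the total number of couples that differ by a swap. Such a count cannot give our result. The rearrangements of $k$ coordinates form $m=k!$ points with order $m(\log m/\log\log m)^2$ such couples. Even a sharp isoperimetric inequality would therefore lose this logarithmic factor. We know of no earlier linear bound on the number of distinct swaps.

Two points clarify the scope of the paper.

1. *(Access.)* The test of Mehrabi and Rossi uses passive data and a supplied score. Our procedures choose where to evaluate the response. This makes the lower bounds stronger, and restricts the algorithms to settings where inputs can be chosen.
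2. *(Borrowed tools.)* Passing to a minimal dense subgraph to obtain expansion follows Lipton, Rose and Tarjan (1979) and Komlós and Szemerédi (1996). Our algorithms use search between two inputs (Blais, 2009), weighted bisection (Mehlhorn, 1975), collection of violators after a sampling phase (Clarkson, 1995), and allocation of samples across scales (Levin, 1987).

### 1.3 Summary of contributions and organization

- Section 2 formulates the problem and states the extremal theorem.
- Section 3 gives an all-pairs algorithm and matching lower bounds, then treats label noise.
- Section 4 treats tied values, including the datamodel sampling scheme.

All proofs are in Appendix A.

### 1.4 Notation

We write $[d]=\{1,\dots,d\}$, and $\pi x$ for the rearrangement of $x$ by a permutation $\pi$. In a graph, $e(S)$ counts the edges inside $S$ and $e(S,S')$ counts those between disjoint sets. All implied constants are absolute. Throughout, $d\ge3$ and $0<\varepsilon\le1/8$.

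## 2. Problem Formulation

The feature law $P$ is known and exchangeable, which is the case $\tau_X=0$ of Mehrabi and Rossi. We call the features *continuous* if they are i.i.d. from an atomless law, such as $\mathsf N(0,1)$.

An *evaluation* at $x$ returns an independent draw from $\mathcal L(Y\mid X=x)$. The response is *noise-free* if $Y=h(X)$, in which case $\Delta_{ij}=\mathbb P(h(X)\ne h(X^{ij}))$. A procedure makes adaptively chosen evaluations and then rejects a set of pairs. It may be randomized, and its *cost* is the maximum number of evaluations it makes.

**Definition 2.1 (Correctness).** A procedure is *pairwise correct* for a class of conditional laws if, under every law in the class,

- each pair with $\Delta_{ij}=0$ is rejected with probability at most $0.1$, and
- each pair with $\Delta_{ij}\ge\varepsilon$ is rejected with probability at least $0.9$.

It is *jointly correct* if, with probability at least $0.9$, it rejects every pair of the second kind and none of the first.

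A valid test of the tolerance null $\Delta_{ij}\le\tau$ is also valid for $\Delta_{ij}=0$. Our lower bounds therefore apply at every tolerance $\tau<\varepsilon$.

### 2.1 Number of swaps in a set of inputs

A set $V\subset\mathbb R^d$ *exhibits* the pair $\{i,j\}$ if it contains two distinct points $x$ and $x^{ij}$.

**Theorem 2.2.** *Let $V\subset\mathbb R^d$ be finite, and suppose that no value occurs more than $r$ times among the coordinates of any one point. Then $V$ exhibits at most $\kappa|V|$ pairs, where $\kappa=\max\{16r,\,2^{24}\}$.*

The dependence on $r$ is sharp, since the $r+1$ standard basis vectors of $\mathbb R^{r+1}$ exhibit $\binom{r+1}2$ pairs. Taking $r=1$ shows that the smallest $A\subset S_d$ for which $A^{-1}A$ contains every transposition has size $\Theta(d^2)$.

The proof is by descent. A counterexample contains a small region whose boundary edges mostly move one particular value to one particular coordinate. These edges use distinct swaps, so that value must visit many coordinates inside the region. One of those coordinates then defines a smaller region of the same kind.

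## 3. Power Analysis

**Noise-free responses.** Call $x$ a *witness* for $\{i,j\}$ if $h(x)\ne h(x^{ij})$. Witnesses may be rare, but one witness can be turned into many others.

We maintain a graph $U$ on $[d]$ whose edges are the unrejected pairs. Initially $U$ is complete. Its connected components are called *blocks*, and $K$ is the group of permutations that map each block to itself.

**Separate.** The input is a witness $x$ for $\{i,j\}$. While $i$ and $j$ lie in the same block, take a shortest path between them in $U$, with edges $e_1,\dots,e_\ell$. Applying the swaps $e_1,\dots,e_\ell,e_{\ell-1},\dots,e_1$ carries $x$ to $x^{ij}$, so some step changes $h$. Find such a step by the search in Lemma A.2, and delete its edge from $U$.

**Algorithm 1 (All-pairs test).** Let $N=\lceil14\varepsilon^{-1}\log(10d^2)\rceil$.

1. Draw $T$ uniformly from $\{0,\dots,N-1\}$ and repeat the following $T$ times. Draw $X\sim P$ and a uniform $\pi$ from the current $K$. If $h(\pi X)\ne h(X)$, write $\pi$ as a product of fewer than $d$ swaps within blocks. Evaluate the intermediate points to find a witness, and call Separate.
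2. Draw $N$ further couples $(X,\pi)$, and put $X$ in a list $\mathcal S$ whenever $h(\pi X)\ne h(X)$. To *check* a pair is to look for a witness for it in $\mathcal S$. The pair *passes* if there is none.
3. While some block $B$ is not closed, choose $o\in B$. Scan with probability $1/|B|$, and otherwise probe.
   - *Probe.* Check $\{o,k\}$ for a uniform $k\in B$, and call Separate if it fails.
   - *Scan.* Let $C$ consist of $o$ and all $k\in B$ for which $\{o,k\}$ passes. Take each $i\in B\setminus C$ in turn. While the block of $i$ contains some $k\in C$, check $\{i,k\}$. Call Separate if it fails, and move to the next $i$ if it passes. Finally, close every block that meets $C$.

Stop early after $20(4N+31d^2)$ evaluations. Reject the pairs deleted from $U$.

**Theorem 3.1.** *Consider noise-free responses.*

1. *For every exchangeable $P$ and every label set, Algorithm 1 is jointly correct and has cost $O(d^2+\varepsilon^{-1}\log d)$. Almost surely, it rejects no pair with $\Delta_{ij}=0$.*
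2. *For continuous features and binary labels, every pairwise correct procedure has cost $\Omega(d^2)$. This holds even if it receives any fixed number of i.i.d. labeled data points for free.*
3. *For continuous features and binary labels, every jointly correct procedure has cost $\Omega(d^2+\varepsilon^{-1}\log d)$.*

Thus a constant number of evaluations per pair detects every effect of size at least $(\log d)/d^2$, and no smaller order suffices even for effects of constant size.

Part 2 applies directly to score-based tests. One evaluation of $h$ determines the perfect score $|y-h(x)|$. Hence any all-pairs method that treats this score as a black box must call it $\Omega(d^2)$ times, however large its dataset.

**Noisy responses.** With label noise, the two costs multiply.

**Theorem 3.2.** *For continuous features and arbitrary conditional laws of a binary label, the smallest cost of a pairwise correct procedure is $\Theta(d^2/\varepsilon^2)$.*

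The upper bound tests the pairs separately. The lower bound covers every adaptive use of labels, including fitting a common score for all pairs.

## 4. Influence of Training Data and Tied Features

In the datamodel framework (Ilyas et al., 2022), the features indicate which training examples are used. The CIFAR-10 experiment of Mehrabi and Rossi uses a uniformly random half of them. More generally, let $P_r$ be the uniform law on arrangements of $d/r\ge2$ distinct values, each repeated $r$ times.

**Theorem 4.1.** *Under $P_r$, the smallest cost of a pairwise correct procedure for noise-free responses is $\Omega(d^2/r)$ and $O(d^2/(r\varepsilon))$.*

Take $r=d/2$, a fixed $\varepsilon$ and a deterministic training algorithm. Then $\Theta(d)$ retrainings are necessary and sufficient to test all pairs of $d$ training examples.

## 5. Concluding Remarks

Without noise, the search for rare witnesses can be shared by all pairs. A constant cost per pair remains for continuous features, and ties reduce it in proportion to their multiplicity.

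We have not determined the optimal dependence on $\varepsilon$ with ties or with a positive tolerance. We have also not optimized constants. For $r=1$, the best constant in Theorem 2.2 is at least $6/5$. To see this, apply the identity $(12)(34)(13)(24)(14)(23)=\mathrm{id}$ on disjoint quadruples of coordinates from a common starting point.

## A. Proof of Theorems and Technical Lemmas

### A.1 Proof of Theorem 2.2

Concavity gives

$$u^{3/4}+v^{3/4}-(u+v)^{3/4}\ge\tfrac14u^{3/4}\qquad(0<u\le v).\tag{1}$$

Call a graph *$\lambda$-expanding* if every set $S$ containing at most half its vertices has at least $\lambda|S|^{3/4}$ edges leaving it.

**Step 1: a minimal counterexample.** Suppose the theorem fails. For each exhibited pair, join one couple of points that exhibits it, and label the edge by that pair. This gives a simple graph with distinct edge labels.

Pass to a nonempty subgraph $G=(V,E)$ with the fewest vertices subject to

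$$|E|>\kappa(m-m^{3/4}),\qquad m=|V|.$$

Then $m\ge2$. Delete edges for as long as this inequality is preserved. By minimality,

$$e(S)\le\kappa|S|\qquad\text{for all }S\subseteq V,\tag{2}$$

and every proper subset satisfies $e(S)\le\kappa(|S|-|S|^{3/4})$. Applying the latter bound to $S$ and its complement, and using (1), shows that $G$ is $\kappa/4$-expanding. In particular every degree is at least $\kappa/4$, so $m\ge\kappa/4$ and $|E|\ge\kappa m/8$.

**Step 2: a point has few unusual coordinates.** For $A\subseteq V$ and $j\in[d]$, fix a most frequent value of coordinate $j$ on $A$. Let $A_j$ be the set of points of $A$ that have a different value there.

**Lemma A.1.** *If $G[A]$ is $\kappa/64$-expanding, then for every $x\in A$ and $M\ge1$,*

$$\#\{j:x\in A_j,\ |A_j|\le M\}\le2^{15}M^{1/4},\tag{3}$$

$$\sum_{j:\,x\in A_j}|A_j|^{-3/4}\le2^{16}.\tag{4}$$

*Proof.* Let $k\ge1$ be the count in (3). For each of these coordinates put $D_j=\{y\in A:y_j=x_j\}$. This set lies in $A_j$ and is no larger than the most frequent class, so $|D_j|\le\min\{M,|A|/2\}$.

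Let $B_s$ be the ball of radius $s$ around $x$ in $G[A]$, and let $t=\lfloor k/8\rfloor$. An edge changes two coordinates, so each point of $B_t$ lies in at least $3k/4$ of the sets $D_j$. Double counting gives

$$|B_t|\le\min\{4M/3,\ 2|A|/3\}.$$

For $u\le t$, expansion applied to $B_u$ or its complement gives at least $\kappa|B_u|^{3/4}/128$ edges of $G[A]$ leaving $B_u$. These edge sets are disjoint for different $u$, and lie inside $B_s$ when $u<s$. By (2),

$$|B_s|\ge\frac1{128}\sum_{u<s}|B_u|^{3/4}\qquad(s\le t).$$

For $s\ge1$ we have $\sum_{u=1}^su^3\ge(s+1)^4/16$, so induction yields $|B_s|\ge(2^{-11}(s+1))^4$. Hence $(2^{-14}k)^4\le4M/3$, which proves (3).

By (3), the $k$th smallest of the sets $A_j$ containing $x$ has size at least $(k/2^{15})^4$. The sum in (4) is therefore at most $\sum_{k\ge1}\min\{1,(2^{15}/k)^3\}\le2^{16}$. ∎

**Step 3: pockets.** A *cell* is a set $W=\{x\in V:x_i=a\}$. A *pocket* is a nonempty set $A$ with $|A|\le m/2$, together with a cell $W$ disjoint from $A$, such that

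$$\ell_W(A):=e\big(A,\,V\setminus(A\cup W)\big)\le\frac\kappa8|A|^{3/4}.$$

We first show that a pocket exists. The edge labels are distinct, so at least $\sqrt{2|E|}\ge\sqrt{\kappa m}/2$ coordinates are nonconstant on $V$. Applying (3) to $V$ gives $\sum_j|V_j|\le2^{15}m^{5/4}$. Some coordinate therefore satisfies

$$0<|V_j|\le2^{16}m^{3/4}/\sqrt\kappa\le m/2,$$

where we used $m\ge\kappa/4$ and $\kappa\ge2^{24}$. The complement of $V_j$ is a cell, so $V_j$ is a pocket.

Now let $A$ be a pocket of minimum size, with cell $W=\{x\in V:x_i=a\}$. If $A$ is split into nonempty sets with $|S|\le|S'|$, neither part is a pocket. By (1),

$$2e(S,S')=\ell_W(S)+\ell_W(S')-\ell_W(A)>\frac\kappa{32}|S|^{3/4}.$$

Thus Lemma A.1 applies to $A$.

**Step 4: many coordinates vary in the pocket.** Put $b=e(A,V\setminus A)$. Expansion of $G$ gives $b\ge\kappa|A|^{3/4}/4$. It follows that $b\ge4r$, and that at least $b/2$ edges join $A$ to $W$.

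Consider such an edge $xy$, with $x\in A$ and $y\in W$. Since $x_i\ne a=y_i$, its label is $\{i,j\}$ for some $j$ with $x_j=a$. Distinct edges give distinct coordinates $j$.

If such a coordinate is constant on $A$, it equals $a$ throughout $A$. By hypothesis this happens for at most $r$ coordinates. So the set $J$ of coordinates that are nonconstant on $A$ satisfies

$$|J|\ge b/2-r\ge b/4.$$

**Step 5: the contradiction.** For $j\in J$, the set $A_j$ is a nonempty proper subset of $A$. Let $W'$ be the cell of the chosen most frequent value of coordinate $j$ on $A$. It contains $A\setminus A_j$ and is disjoint from $A_j$. Since $A_j$ is not a pocket,

$$e(A_j,V\setminus A)\ge\ell_{W'}(A_j)>\frac\kappa8|A_j|^{3/4}.$$

Divide by $|A_j|^{3/4}$ and sum over $J$. Applying (4) at the endpoint in $A$ of each of the $b$ boundary edges gives

$$\frac\kappa8\cdot\frac b4<\sum_{j\in J}\frac{e(A_j,V\setminus A)}{|A_j|^{3/4}}\le2^{16}b.$$

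Hence $\kappa<2^{21}$, a contradiction. ∎

### A.2 Proof of Theorem 3.1, part 1

**Lemma A.2.** *All calls to Separate can be carried out with at most $11d^2$ evaluations in total.*

*Proof.* Give each swap step a weight: the current degree in $U$ of the endpoint of its edge that is nearer to $i$. A vertex is adjacent to at most three vertices of a shortest path, and each path edge is used at most twice. So the total weight is at most $6d$.

Maintain an interval of steps whose two end points have different labels. Evaluate $h$ before and after its weighted median step. If the labels differ, return that step. Otherwise one of the two remaining subintervals has different labels at its ends and at most half the weight, and we continue with it.

Returning a step of weight $k$ costs at most $2+2\log_2(6d/k)$ evaluations. Deleting its edge lowers the degree of the corresponding vertex from $k$. So each vertex is charged at most once for each $k$, and the total is at most

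$$d\sum_{k=1}^d\big(2+2\log_2(6d/k)\big)\le d^2\big(2+2\log_2(6e)\big)\le11d^2.\qquad∎$$

**Size.** Every rejection has a witness that is a rearrangement of a draw from $P$. If $\Delta_{ij}=0$, exchangeability shows that almost surely no such rearrangement is a witness for $\{i,j\}$.

We now analyze the algorithm without early stopping.

**Cost.** Each call to Separate increases the number of blocks, so there are fewer than $d$ calls. Outside Separate, Steps 1 and 2 therefore use at most $4N+d^2$ evaluations.

Let $\mu(K)=\mathbb P(h(\pi X)\ne h(X))$, with $\pi$ uniform in $K$. Imagine running Step 1 for all $N$ rounds, and let $K_t$ be the group after $t$ rounds. Then $\sum_{t<N}\mathbb E\mu(K_t)$ is the expected number of calls to Separate in that run. Hence

$$\mathbb E|\mathcal S|=N\,\mathbb E\mu(K_T)\le d.$$

Condition on Steps 1 and 2. In Step 3, track the number of blocks plus the number of features in closed blocks. This quantity never decreases and is at most $2d$. For the current $B$ and $o$, let $C$ be the set that a scan would compute.

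- If $|C|\ge|B|/2$, scanning gives an expected increase of at least $1/2$.
- Otherwise $|B|\ge3$, and a probe splits the block with probability at least $1/3$.

So the expected number of iterations is at most $6d$. Apart from the fewer than $d$ checks that trigger Separate, a scan makes at most $2|B|$ checks and a probe makes one. The expected number of checks is thus at most $3\cdot6d+d=19d$.

Each check costs at most $|\mathcal S|$ evaluations. Together with Lemma A.2, the expected total is at most $4N+31d^2$.

**Power.** Condition on the group $K$ at the end of Step 1, and put $w(x)=\mathbb P_\pi(h(\pi x)\ne h(x))$. If $i$ and $j$ share a block, then $\pi x$ and $\pi x^{ij}$ have the same law. Every witness $x$ therefore satisfies $w(x)+w(x^{ij})\ge1$.

By exchangeability, one draw in Step 2 adds a witness for $\{i,j\}$ to $\mathcal S$ with probability

$$\mathbb E\big[w(X)\,\mathbf 1\{h(X)\ne h(X^{ij})\}\big]\ge\Delta_{ij}/2.$$

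Except with probability $\binom d2e^{-N\varepsilon/14}\le0.05$, every pair within a block that passes has $\Delta_{ij}<\varepsilon/7$.

Each member of a closed block either lies in the set $C$ of the scan that closed it, or passed a check with a member of $C$. So two members $i,j$ are joined through $o$ by a path of at most four passing pairs. Their swap is then a product of at most seven swaps of passing pairs. Exchangeability and a union bound give $\Delta_{ij}<\varepsilon$.

All pairs in different blocks are rejected, so every pair with $\Delta_{ij}\ge\varepsilon$ is rejected. By Markov's inequality, early stopping adds at most $0.05$ to the failure probability. ∎

### A.3 Proof of Theorem 3.1, parts 2 and 3

Divide the real line into $L$ intervals of equal feature probability. Let $u(x)\in[L]^d$ list the intervals containing the coordinates of $x$. Let $\Omega$ be the set of points of $[L]^d$ with distinct coordinates, so that $\mathbb P(u(X)\in\Omega)\to1$ as $L\to\infty$.

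Our responses will have the form $h(x)=g(u(x))\in\{\pm1\}$, with $g=1$ outside $\Omega$. Only evaluations in $\Omega$ carry information. Let $m$ be the cost of the procedure, and take $L$ sufficiently large.

**Part 2.** Under the prior $Q_0$, the values of $g$ on $\Omega$ are independent uniform signs. Under $Q_{ij}$, each couple $\{u,u^{ij}\}$ receives one common independent sign.

Under $Q_0$ we have $\Delta_{ij}\to1/2$ in probability, while under $Q_{ij}$ we have $\Delta_{ij}=0$. Pairwise correctness gives

$$Q_0(\text{reject }\{i,j\})\ge0.8,\qquad Q_{ij}(\text{reject }\{i,j\})\le0.1.\tag{5}$$

A transcript whose observed points in $\Omega$ do not exhibit $\{i,j\}$ has the same likelihood under both priors. So under $Q_0$, each pair is exhibited with probability at least $0.7$.

With probability at least $0.9$, no two of the free data points have grid images that are rearrangements of each other. On this event, discard every free point whose image is not a rearrangement of the image of a paid evaluation. At most $2m$ points remain, and they exhibit the same pairs. Theorem 2.2 gives

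$$0.6\binom d2\le2^{25}m.$$

**Part 3.** Joint correctness implies pairwise correctness. By part 2, we may therefore assume $\varepsilon\le1/(6d)$.

Give each permutation orbit in $\Omega$ an independent type. Under the prior $Q'_0$, each type $k\in[d-1]$ has probability $3\varepsilon$, and type $0$ has the remaining probability, which is at least $1/2$. Put $g(u)=(-1)^{u_k}$ on orbits of type $k\ge1$, and $g=1$ on orbits of type $0$. For $i\in[d-1]$, obtain $Q'_i$ by changing type $i$ to type $0$.

Under $Q'_i$ we have $\Delta_{id}=0$. Every other $\Delta_{kl}$ converges in probability to $3\varepsilon/2$ or $3\varepsilon$. So, with probability at least $0.8$, the procedure leaves exactly the pair $\{i,d\}$ unrejected.

Include the type of every evaluated orbit in the transcript. Each transcript then has $Q'_0$-likelihood at least $(1+6\varepsilon)^{-m}$ times its $Q'_i$-likelihood. The $d-1$ outputs just described are distinct, so

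$$1\ge0.8(d-1)e^{-6\varepsilon m}.$$

Thus $m=\Omega(\varepsilon^{-1}\log d)$. ∎

### A.4 Proof of Theorem 3.2

**Upper bound.** Fix a pair, and let $\delta(X)$ be the absolute difference between the label probabilities at $X$ and $X^{ij}$. Put $\delta_k=2^{k-1}\varepsilon$, for those $k\ge0$ with $\delta_k\le1$. Pointwise,

$$\delta\le\varepsilon/2+\sum_k\delta_k\mathbf 1\{\delta\ge\delta_k\}.$$

If $\mathbb E\delta\ge\varepsilon$, then $\sum_k2^k\,\mathbb P(\delta\ge\delta_k)\ge1$. Some $k$ therefore has $\mathbb P(\delta\ge\delta_k)\ge3^{-k-1}$.

At each level $k$, draw $9\cdot3^k$ inputs. For each one, estimate both label probabilities with error below $\delta_k/4$. By Hoeffding's inequality, $O((k+1)/\delta_k^2)$ evaluations per input make all estimates at all levels accurate with probability at least $0.95$. Reject if some estimated difference at level $k$ is at least $\delta_k/2$.

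The size is at most $0.05$, and the power is at least $0.95-e^{-3}>0.9$. The cost per pair is

$$O\Big(\varepsilon^{-2}\sum_k(k+1)(3/4)^k\Big)=O(\varepsilon^{-2}).$$

**Lower bound.** Use $\Omega$, $g$, $Q_0$ and $Q_{ij}$ from Section A.3. Let $Y\in\{\pm1\}$ have mean $\theta g(u)$ on $\Omega$ and mean zero elsewhere, where $\theta=4\varepsilon\le1/2$. Under $Q_0$ we have $\Delta_{ij}\to2\varepsilon$, so (5) still holds. We help the procedure by revealing $g(u)$ at its $\lceil\theta^{-2}\rceil$th evaluation of $u$.

*A weighted form of Theorem 2.2.* For weights $w_u\in[0,1]$, let $R_{ij}=\sum w_uw_v$, where the sum is over the couples $\{u,v\}\subset\Omega$ with $v=u^{ij}$. Keep each point $u$ independently with probability $w_u$. The couples for a fixed pair are disjoint, so the kept set exhibits $\{i,j\}$ with probability at least $1-e^{-R_{ij}}$. Therefore

$$\sum_{i<j}\big(1-e^{-R_{ij}}\big)\le2^{24}\sum_uw_u.\tag{6}$$

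*Choice of weights.* Work under $Q_0$, with a procedure of cost $m$. Let $b_u(t)$ be the posterior mean of $g(u)$ after $t$ evaluations. These are martingales, and an evaluation at $u$ changes only $b_u$.

An ordinary label $Y$ updates $b$ to $(b+\theta Y)/(1+b\theta Y)$, a change of at most $2\theta$. The revealing step has conditional variance at most $1$. If $u$ is evaluated $n_u$ times, the predictable quadratic variation of $b_u$ is thus at most $5a_u$, where $a_u=\min\{1,n_u\theta^2\}$.

Set $w_u=\max\{a_u,\max_tb_u(t)^2\}$. Doob's $L^2$ inequality gives $\mathbb E\max_tb_u(t)^2\le20\,\mathbb Ea_u$, so

$$\mathbb E\sum_uw_u\le21m\theta^2.\tag{7}$$

*The likelihood ratio.* Given $g$, the likelihood of the transcript factors over the points $u$. Averaging over the two priors gives

$$\Lambda:=\frac{dQ_{ij}}{dQ_0}=\prod_{\{u,v\}}\big(1+b_u(m)b_v(m)\big),$$

where the product is over the same couples as in $R_{ij}$.

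The process $Z_t=\sum_{\{u,v\}}b_u(t)b_v(t)$ is a martingale with predictable quadratic variation at most $10R_{ij}$. Put $s=10^{-7}$. Stopping just before this variation would exceed $10s$, and applying Chebyshev's inequality, yields

$$Q_0\big(Z_m<-0.01,\ R_{ij}\le s\big)\le0.01.$$

On the event $R_{ij}\le s$, the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $\log\Lambda\ge Z_m-s$. Together with (5),

$$0.7\le\mathbb E_{Q_0}(1-\Lambda)_+\le Q_0(R_{ij}>s)+0.02+s.$$

So $Q_0(R_{ij}>s)\ge0.6$ for every pair. Taking expectations in (6) and using (7),

$$0.6\,(1-e^{-s})\binom d2\le21\cdot2^{24}\,m\theta^2.$$

Hence $m=\Omega(d^2/\varepsilon^2)$. ∎

### A.5 Proof of Theorem 4.1

**Lower bound.** Repeat the proof of Theorem 3.1, part 2, with $\Omega$ equal to the support of $P_r$ and without free data.

Under $Q_0$, $\Delta_{ij}$ equals $\mathbb P(X_i\ne X_j)>1/2$ times an average of at least $|\Omega|/4\ge d/4$ independent fair bits. So (5) holds once $d$ exceeds an absolute constant, and Theorem 2.2 gives

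$$0.7\binom d2\le\max\{16r,2^{24}\}\,m.$$

For bounded $d$, it suffices that at least one evaluation is necessary.

**Upper bound.** Split $[d]$ into $O(d/r)$ groups of size at most $\lfloor(r+1)/2\rfloor$. Take all unions of two groups, and pad each to size $r+1$. These $O(d^2/r^2)$ sets cover all pairs. Designate one covering set for each pair, then relabel the features uniformly at random.

For each set $S$, choose an ordered pair of distinct values $(a,b)$ uniformly. Reserve one copy of $a$ and all $r$ copies of $b$, and arrange the remaining values uniformly outside $S$. Evaluate the $r+1$ inputs that put $a$ at one position of $S$ and $b$ at the others. Reject every pair for which this produces a witness.

Fix $\{i,j\}$. The other $r-1$ members of its designated set are uniformly distributed. So the input with $a$ at position $i$ has the law of $X$ given $X_i\ne X_j$, and it is a witness with probability at least $\Delta_{ij}$.

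One round costs $O(d^2/r)$ evaluations and never rejects a symmetric pair. Repeating it independently $\lceil3/\varepsilon\rceil$ times gives power at least $1-e^{-3}>0.9$. ∎
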